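# Selection of Wide Minima by the Fixed-Radius Trust Region Method with Heavy-Tailed Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been conjectured that the subsampled trust region method avoids sharp local minima even when the batch size $B$ is large. We prove a form of this conjecture and identify the measure of flatness involved. We consider the method with a fixed radius $r$, global subproblem solutions and no ratio test. We assume that sampled gradients have light tails, while the sampled Hessian has a large negative eigenvalue with probability of order $B^{-\kappa}$.

In the first part, we show that the method leaves any ball in time polynomial in $B$, provided the corresponding eigenvectors can fill a plane. Short steps along the sampled gradient need superpolynomial time to leave a nondegenerate minimum. In the second part, we let the eigenvectors point in all directions and take a Morse landscape with distinct critical values and no local maxima. As $B\to\infty$ and then $r\to0$, we determine the long-run distribution on the logarithmic scale. It is $B^{\kappa(W(x)-\max W)/r^2}$, where $W=\int 2\,dc/\Lambda(c)$ and $\Lambda(c)$ is the largest curvature of the loss tangent to the surrounding level set. The method therefore abandons a sufficiently narrow minimum for a wider one, however deep the narrow one is.

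For smoothed ReLU models with Gaussian data and vanishing smoothing, we verify the sampling assumptions of the first part for two-layer networks, and those of the second part for a single neuron.

## 1 Introduction

Large batches tend to leave SGD in sharp minima (Keskar et al., 2017). Anonymous (2018) reported that a subsampled trust region (TR) method behaves differently. Started from the solution of large-batch SGD, it raised the training loss and then settled in a wider minimum. That paper conjectured that the method avoids sharp minima and left the reason open. The observation is puzzling, because a large batch gives an accurate gradient, and a global solution of the TR subproblem never points uphill with respect to that gradient.

In this paper, we give a mechanism and compute its effect. When the sampled Hessian has a large negative eigenvalue, the global solution is close to a full step along the eigenvector, and the gradient only chooses the sign. If the eigenvector is tangent to a level set, neither sign leads down. The loss then rises by about $r^2/2$ times its curvature in that direction. A run of such sideways steps climbs out of a well, and the sharper the well, the shorter the run.

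**Algorithm 1** Subsampled trust region method with fixed radius

> **Input:** radius $r$, batch size $B$, a large closed ball $K\subset\mathbb R^d$ centered at $0$, and $x_0\in K$.
> For $t=0,1,\dots$
> 1. Draw a fresh batch and form the sampled gradient $g_t$ and Hessian $H_t$ at $x_t$.
> 2. Find a global minimizer $z_t$ of $g_t^\top z+\frac12z^\top H_tz$ over $\|z\|\le r$.
> 3. Set $x_{t+1}=x_t+z_t$ if this point lies in $K$, and $x_{t+1}=x_t$ otherwise.

Let $\Lambda(c)$ be the largest tangential curvature of the loss $F$ on the boundary of a well at level $c$. We show that climbing from its bottom $x^*$ to level $c$ takes about $w/r^2$ sideways steps, where
$$w=\int_{F(x^*)}^{c}\frac{2\,dc'}{\Lambda(c')}.$$
For a quadratic well, $w$ is twice the depth divided by the top Hessian eigenvalue.

Suppose that large Hessians occur with probability of order $B^{-\kappa}$ and supply negative curvature in every direction. Suppose also that $d\ge2$ and that $F$ is a Morse function with distinct critical values and no local maxima. For large $B$ and small $r$, we prove that the exit time from a well with one minimizer is $B^{\kappa(w\pm\epsilon)/r^2}$ (Theorem 6). Our main result is the long-run distribution over the whole landscape (Theorem 7), which concentrates on the minimizers of greatest width. The exponents depend on the noise only through $\kappa$.

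Hessians of this kind arise from the smoothed ReLU used by Anonymous (2018). As the smoothing vanishes, its first derivative stays bounded while its second derivative becomes rare and large. Section 4 makes this precise.

## 2 Background and Related Work

### 2.1 Stochastic trust region methods

The usual theory of TR methods (Conn et al., 2000) and their sampled versions (Chen et al., 2018; Xu et al., 2017) concerns convergence to stationary points and escape from saddles; see Dragomir et al. (2026) for a recent result. It does not say which local minimizer is selected. An accurate ratio test forbids any increase of the loss. The experiments of Anonymous (2018) use a set radius and show such an increase, so we study the version without the test. That paper also characterizes the global solution by the sign of its component along the bottom eigenvector. Our mechanism rests on a sign rule of this kind.

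### 2.2 Selection of minima by first order methods

On a manifold of minimizers, label noise makes SGD and Adam drift toward flatter points (Damian et al., 2021; Li et al., 2022; Li et al., 2025). Transitions between separate wells are described by large deviations (Freidlin & Wentzell, 2012), which Azizian et al. (2024) used to find the long-run distribution of SGD. Xie et al. (2021) obtained an exit exponent involving depth divided by curvature, for a diffusion whose noise covariance is proportional to the Hessian. Their exit time is exponential in $B$. Gess & Heydecker (2026) showed that loss spikes of SGD in the catapult phase are at least polynomially likely.

The closest results concern heavy-tailed *gradient* noise, under which exit times depend on the width of a well (Imkeller & Pavlyukevich, 2006; Şimşekli et al., 2019). Wang et al. (2022) and Wang & Rhee (2023) showed that with clipping, the exit time is governed by the number of large jumps needed, and that narrow minima are eliminated. We borrow the idea of counting jumps. Their jumps may point straight uphill, so the count is a distance divided by the clipping threshold. Here the gradient is accurate and no jump points uphill. The count is of order $r^{-2}$ and is determined by the Hessian.

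### 2.3 Games in which an opponent picks the sign

In the games of Spencer (1977) and Kohn & Serfaty (2006), one player chooses a direction and the other may reverse it. Kohn and Serfaty showed that the exit time converges to the arrival time of a curvature flow. Theorem 2 uses the orthogonal-step strategy from these games. In our setting the batch chooses the direction and $\nabla F$ chooses the sign, which leads to an explicit integral over the level sets of $F$.

**Notations:** Throughout, $d\ge2$, $\kappa>0$ is fixed and $p=B^{-\kappa}$. The eigenvalues of a symmetric matrix are $\lambda_1\le\lambda_2\le\cdots$, and $\|\cdot\|$ is the Euclidean or operator norm. A probability is *negligible* if it is $O(B^{-k})$ for every $k$. "For small $r$ and large $B$" means that there is $r_0>0$ such that, for each $r<r_0$, the claim holds for all $B\ge B_0(r)$. Ties in Algorithm 1 are broken by any measurable rule.

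## 3 Escape and Selection of Minima

The law of $(g_t,H_t)$ given the past depends only on $x_t=x$, and we write $(g,H)$ for such a pair. We say that $H$ has a *$\delta$-spike along* a unit vector $v$ if $\lambda_1\le\min\{0,\lambda_2\}-1/\delta$ and a unit eigenvector for $\lambda_1$ lies within $\delta$ of $v$. The loss $F$ is at least $C^1$, and the following bounds are uniform in $x$ as $B\to\infty$.

**Assumption 1.** *(Accurate gradient) For every $\delta>0$, $\mathbb P(\|g-\nabla F(x)\|>\delta)$ is negligible.*

**Assumption 2.** *(Large Hessians are rare) There is $L$ such that $\mathbb P(\|H\|>L)\le p^{1-o(1)}$.*

**Assumption 3.** *(Spikes) For every $\delta>0$, uniformly over unit vectors $v$, the matrix $H$ has a $\delta$-spike along $v$ with probability at least $p^{1+o(1)}$.*

All proofs are in the appendix.

### 3.1 Properties of the global step

**Lemma 1.** *Every global minimizer $z$ of the subproblem has the following properties.*

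1. *$g^\top z\le0$.*
2. *$g^\top z\le-r\|g\|+\|H\|r^2$.*
3. *If $H$ has a $\delta$-spike along $v$, then $z$ is within $r\delta+2\sqrt{\delta r\|g\|}$ of $rv$ or of $-rv$.*

This already gives an escape result for any radius, with no assumption on the shape of the landscape.

**Theorem 2.** *(Polynomial escape) Suppose that $K$ contains the ball of radius $\rho+r$ around $x^*$. Suppose that Assumption 1 holds for $\|x-x^*\|\le\rho$, and that Assumption 3 holds there for all unit $v$ in some two-dimensional subspace $E_x$. From any starting point, the first time $\tau$ with $\|x_\tau-x^*\|>\rho$ satisfies*
$$\mathbb E\,\tau\le B^{\kappa(\lfloor\rho^2/r^2\rfloor+1)+o(1)}.$$

The exponent does not involve the height of the walls. Short steps along the gradient behave very differently, whatever the Hessian does.

**Proposition 1.** *Let Assumption 1 hold, and let $F$ be $C^2$ near a nondegenerate local minimizer $x^*$. For every small $\rho$ there is $r_0>0$ with the following property. A method started at $x^*$, whose steps are nonnegative multiples of $-g_t$ of length at most $r_0$, stays within $\rho$ of $x^*$ for $B^k$ steps with probability tending to one, for every $k$.*

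This covers the TR method with Cauchy steps and a small radius. The proof also covers SGD with a small fixed learning rate.

### 3.2 The width of a minimum

**Assumption 4.** *(Landscape) $F\in C^3(K)$ and $x^\top\nabla F(x)>0$ on $\partial K$. The critical points $s_1,\dots,s_n$ are nondegenerate, have distinct values, and include no local maximizer. There is a level $\bar c$ with $\max_jF(s_j)<\bar c<\min_{\partial K}F$.*

The condition on maximizers holds whenever $F$ is convex in one coordinate, such as an output bias. A level is *regular* if it is not a critical value. For $F(x)<c\le\bar c$, the *well* $S_x(c)$ is the connected component of $\{F<c\}$ that contains $x$. For regular $c$, its *sharpness* is
$$\Lambda_x(c)=\max\{v^\top\nabla^2F(y)v:\ y\in\partial S_x(c),\ \|v\|=1,\ v\perp\nabla F(y)\}.$$
We define the *width* up to level $c$, and the total width, by
$$w_x(c)=\int_{F(x)}^c\frac{2\,dc'}{\Lambda_x(c')},\qquad W(x)=w_x(\bar c).\tag{1}$$
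We put $W(x)=0$ if $F(x)\ge\bar c$, and write $S_j,\Lambda_j,w_j$ when $x=s_j$. Width has the units of a squared length.

**Lemma 3.** *Under Assumption 4 the following hold.*

1. *If $F(x)<\bar c$, there is a local minimizer $s_i$ with $S_x(c)=S_i(c)$ for all $c>F(x)$. The set $\{F<\bar c\}$ is connected.*
2. *For regular $c$, the hypersurface $\partial S_x(c)$ is connected.*
3. *Let $s_i$ be a local minimizer and $F(s_i)<c\le\bar c$. If $y\in\partial S_i(c)$ is noncritical, then every $y'$ near $y$ lies on $\partial S_i(F(y'))$. Some such $y$ has $v^\top\nabla^2F(y)v>0$ for all unit $v\perp\nabla F(y)$.*
4. *The functions $\Lambda_x$ are continuous at regular levels and lie between two positive constants. The function $W$ is continuous.*

In item 3 with $c=\bar c$, wells slightly above $\bar c$ are defined in the same way.

**Proposition 2.** *Let Assumption 4 hold, let $s_i$ be a local minimizer, and let $D=c-F(s_i)>0$.*

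- *If $\nabla^2F\preceq\lambda I$ on $S_i(c)$, and $S_i(c)$ lies within distance $\rho$ of $s_i$, then $2D/\lambda\le w_i(c)\le\rho^2$.*
- *If $F$ is quadratic on $S_i(c)$, then $w_i(c)=2D/\lambda_d(\nabla^2F(s_i))$.*
- *The width of a well is unchanged if $F$ is replaced by $G\circ F$, where $G$ is smooth and $G'>0$.*

### 3.3 Exit times and the long-run distribution

Assumptions 1–4 are in force in this subsection. Enlarge $L$ so that $\|\nabla^2F\|\le L$ on $K$. For small $r$, the set $\{\|\nabla F\|<3Lr\}$ splits into *cores* $C_1,\dots,C_n$, where $C_j$ lies within $O(r)$ of $s_j$. The next two lemmas give matching bounds on the probability of a climb.

**Lemma 4.** *(Upper bound) Let $\epsilon>0$. For small $r$ and large $B$, all $x_0\in K$, all integers $T\ge1$ and all $0\le u\le\max W$,*
$$\mathbb P\Big(\min_{t\le T}W(x_t)\le W(x_0)-u\Big)\le T^{n+1}p^{(u-\epsilon)/r^2}.$$

**Lemma 5.** *(Lower bound) Let $s_j$ be a critical point and $F(s_j)\le c<\bar c$. Suppose that $y\in S_j(c')$ for all $c'>c$. Let $O$ be a neighborhood of $y$, and let $\epsilon>0$. For small $r$ and large $B$, from every point of $C_j$, the iterates visit $O$ within $N$ steps with probability at least $p^{(w_j(c)+\epsilon)/r^2}$. Here $N$ depends on $r$ but not on $B$. If $y$ is a local minimizer, $O$ may be replaced by its core.*

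**Theorem 6.** *(Exit time) Let $c<\bar c$, and suppose that $s_i$ is the only local minimizer in $S_i(c)$. Start at $s_i$, and let $\tau$ be the exit time from $S_i(c)$. For every $\epsilon>0$ and all small $r$,*
$$\lim_{B\to\infty}\mathbb P\Big(B^{\kappa(w_i(c)-\epsilon)/r^2}\le\tau\le B^{\kappa(w_i(c)+\epsilon)/r^2}\Big)=1.$$

A radially symmetric well of radius $\rho$ has width $\rho^2$, so the exponent in Theorem 2 is asymptotically tight as $r\to0$.

For the main result, let $\pi_T(O)=\frac1T\sum_{t<T}\mathbb P(x_t\in O)$ be the expected fraction of time spent in $O$, and let
$$\Delta(O)=\max_KW-\sup_OW.$$

**Theorem 7.** *(Selection) Let $O\subset\{F<\bar c\}$ be nonempty and open, and let $\epsilon>0$. For small $r$ and large $B$, from every starting point,*
$$B^{-\kappa(\Delta(O)+\epsilon)/r^2}\le\liminf_{T\to\infty}\pi_T(O)\le\limsup_{T\to\infty}\pi_T(O)\le B^{-\kappa(\Delta(O)-\epsilon)/r^2}.\tag{2}$$
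*The upper bound holds for every nonempty measurable $O\subset K$. In particular, for any neighborhood of the local minimizers that maximize $W$, and all small $r$, the long-run fraction of time spent there tends to one as $B\to\infty$.*

**Remarks:** Suppose that the wells of two local minimizers $s_1,s_2$ join at level $c$. Then $W(s_1)-W(s_2)=w_1(c)-w_2(c)$. If both wells are close to quadratic, the method prefers the one with the larger ratio of depth to top eigenvalue. In general, suppose that the first well lies within distance $\rho$ of $s_1$ and that $\nabla^2F\preceq\lambda I$ on the second. By Proposition 2, $s_1$ is abandoned as soon as
$$\rho^2<2\,(c-F(s_2))/\lambda,$$
whatever the value of $F(s_1)$.

The proofs use the solver only through Lemma 1. They apply equally to exact minimization over the span of $g$ and the bottom eigenvector.

## 4 Models with Heavy-Tailed Hessians

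We now let $g$ and $H$ be the averages of $\nabla f(x;\xi)$ and $\nabla^2f(x;\xi)$ over $B$ independent samples.

### 4.1 Power-law tails

**Proposition 3.** *Suppose that $\mathbb E\nabla f=\nabla F$ and that every moment of $\|\nabla f\|$ is bounded on $K$. Write $A=\nabla^2f(x;\xi)$. Suppose that for every $\delta>0$ there is $c_\delta>0$ such that, for all $x\in K$, unit $v$ and $t\ge1$,*
$$\mathbb P(\|A\|>t)\le Ct^{-1-\kappa},\qquad\mathbb P\Big(\|A\|>t,\ \big\|A/\|A\|+vv^\top\big\|\le\delta\Big)\ge c_\delta t^{-1-\kappa}.$$
*Then Assumptions 1–3 hold.*

### 4.2 Smoothed ReLU networks

Anonymous (2018) use the activation $\sigma_\alpha(t)=(t+\sqrt{t^2+\alpha})/2$. Consider the square loss of the network
$$\mathcal N(u)=\sum_{j=1}^Ja_j\,\sigma_\alpha(\omega_j^\top u+b_j).$$
The input $u\in\mathbb R^m$ is standard Gaussian. The label is a bounded function $f^*(u)$ plus independent Gaussian noise of positive variance. Let $x$ collect the trained parameters, and let $F$ be the population loss at $\alpha=0$.

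**Proposition 4.** *Let $\alpha=B^{-2-3\kappa}$, and let $x$ range over a compact set on which all $\omega_j\ne0$. Then Assumptions 1 and 2 hold, and so do the following.*

1. *Suppose that all parameters are trained, $m\ge2$, $a_1\ne0$, and the hyperplane $\{u:\omega_1^\top u+b_1=0\}$ differs from those of the other units. Then Assumption 3 holds for $v$ in an $m$-dimensional subspace, so Theorem 2 applies.*
2. *For the single neuron $\sigma_\alpha((x,1)^\top u)$, Assumption 3 holds in all directions.*

The second model can produce any smooth landscape on $K$. Put $\omega=(x,1)$ and take $f^*(u)=\varphi(u/\|u\|)$ with $\varphi$ even. Then, for a constant $c_m>0$,
$$F(x)=\tfrac14\|\omega\|^2-c_m\int_{\|\theta\|=1}\varphi(\theta)\,|\omega^\top\theta|\,d\theta+\text{const}.$$
Every smooth even function on the sphere is such an integral for some continuous even $\varphi$ (Schneider, 2014, Section 3.5). Hence every $C^\infty$ function on $K$ arises, up to an additive constant.

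## 5 Discussion

Under our assumptions, noise in the Hessian is enough for a trust region method to cross barriers that trap large-batch SGD with a small learning rate. The minimum it selects is given by the explicit formula (1), and depends only on the shape of the level sets.

The results have clear limits. They are asymptotic, and the exit times are very long when $r$ is small. They concern flatness and do not bound test error. They do not show that this mechanism caused the observations of Anonymous (2018), whose experiments use a truncated solver. For networks with many units we prove escape but not the selection law, because spikes then occur only in special directions. Finding the analogue of $W$ in that case remains open.

## A Proofs

### A.1 Proof of Lemma 1

Let $Q(z)=g^\top z+\frac12z^\top Hz$. Item 1 follows from $Q(z)\le Q(-z)$. For item 2 we may assume $g\ne0$. Comparison with $-rg/\|g\|$ gives $Q(z)\le-r\|g\|+\|H\|r^2/2$, and $g^\top z\le Q(z)+\|H\|r^2/2$.

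For item 3, let $e$ be the unit bottom eigenvector close to $v$, and let $\zeta=e^\top z$. Then
$$z^\top Hz\ge\lambda_1\zeta^2+\min\{0,\lambda_2\}(r^2-\zeta^2)\ge\lambda_1r^2+(r^2-\zeta^2)/\delta.$$
Since $Q(z)\le\min_\pm Q(\pm re)\le\lambda_1r^2/2$, we get $r^2-\zeta^2\le2\delta r\|g\|$. Therefore
$$\min_\pm\|z\mp re\|^2\le2r(r-|\zeta|)\le2(r^2-\zeta^2)\le4\delta r\|g\|.\qquad\square$$

### A.2 Proof of Theorem 2 and Proposition 1

At a point $x$ of the ball, choose a unit $v\in E_x$ orthogonal to $x-x^*$. With probability at least $p^{1+o(1)}$, there is a $\delta$-spike along $v$ and the gradient error is at most $1$. By Lemma 1, whichever sign the step takes,
$$\|x+z-x^*\|^2\ge\|x-x^*\|^2+r^2-O(\sqrt\delta).$$
Let $k=\lfloor\rho^2/r^2\rfloor+1$, so that $kr^2>\rho^2$. For small $\delta$, $k$ such steps leave the ball. Thus, from every starting point,
$$\mathbb P(\tau\le k)\ge p^{k+o(1)}.\tag{3}$$
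Repeating the attempt every $k$ steps proves the theorem.

For the proposition, take $\rho$ so small that $(x-x^*)^\top\nabla F(x)>0$ on the annulus $\rho/2\le\|x-x^*\|\le\rho$. There are $\delta,\gamma>0$ such that a gradient error of at most $\delta$ implies $(x-x^*)^\top g/\|g\|\ge\gamma$ on the annulus. A step of length $t\le2\gamma$ along $-g$ then changes $\|x-x^*\|^2$ by at most $t^2-2t\gamma\le0$. A step of length at most $\rho/2$ from the inner ball stays in the outer ball. With $r_0=\min\{2\gamma,\rho/2\}$, an exit therefore requires a gradient error above $\delta$. Assumption 1 and a union bound finish the proof. $\square$

### A.3 Proof of Lemma 3

**Item 1.** Each $S_x(c)$ contains a local minimizer, namely a minimizer of $F$ over its closure. These sets decrease as $c\downarrow F(x)$, and there are finitely many local minimizers, so one of them lies in all of the sets.

The descent flow preserves $K$ and, after a finite time, maps it into $\{F<\bar c\}$. The image is connected and contains all critical points. Every component of $\{F<\bar c\}$ contains a critical point, so there is only one component.

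**Item 2.** The boundary of $S=S_x(c)$ is a compact hypersurface. By the Jordan–Brouwer theorem, each of its components has an inside and an outside, and $S$ lies on one side. Let $\Sigma'$ be a component containing a point of $\bar S$ farthest from the origin. Suppose that $\Sigma''$ is another component.

If $S$ were inside $\Sigma''$, then $\Sigma'$ would be inside too, and $\Sigma''$ would contain a farther point. So $S$ is outside $\Sigma''$, and $F>c$ just inside it. Then $F$ has a local maximizer inside $\Sigma''$, which is excluded.

**Item 3.** Near $y$, take a coordinate cube $U$ in which $F$ is a coordinate. The sets $U\cap\{F<c'\}$ are connected, and $U\cap\{F<c\}\subset S_i(c)$. A fixed point of the latter set is joined to $s_i$ by a compact path in $\{F<c\}$. It therefore lies in $S_i(c')$ for all $c'$ near $c$. Hence $U\cap\{F<c'\}\subset S_i(c')$ for such $c'$, which proves the first claim.

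At most one critical point has value $c$. Call it $a$, or let $a$ be arbitrary if there is none. A point $y$ of $\overline{S_i(c)}$ farthest from $a$ lies on the boundary and is noncritical. By the first claim, it locally maximizes $\|x-a\|^2$ subject to $F(x)\le c$. The first and second order necessary conditions give $\mu>0$ with
$$\nabla F(y)=\mu(y-a),\qquad v^\top\nabla^2F(y)v\ge\mu\quad\text{for all unit }v\perp\nabla F(y).\tag{4}$$

**Item 4.** By item 1 it suffices to treat local minimizers. Between critical values, the flow of $\nabla F/\|\nabla F\|^2$ carries the hypersurfaces $\partial S_i(c)$ onto one another, so $\Lambda_i$ is continuous there. It is at most $\max_K\|\nabla^2F\|$. It has a positive lower bound near every level $c>F(s_i)$ by item 3, and near $F(s_i)$ by nondegeneracy. Compactness gives a uniform bound.

Finally, fix $\delta>0$. If $x'$ is close enough to $x$, then $S_{x'}(c)=S_x(c)$ for all $c>F(x)+\delta$. Since $1/\Lambda$ is bounded, $W$ is continuous. $\square$

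### A.4 Proof of Proposition 2

The lower bound follows from $\Lambda_i\le\lambda$. For the upper bound, let $R(c)$ be the largest distance from $s_i$ to a point of $\overline{S_i(c)}$, attained at $y$. For regular $c$, (4) with $a=s_i$ gives $\Lambda_i(c)\ge\|\nabla F(y)\|/R(c)$. Moving $y$ radially outward shows that $R'(c)\ge1/\|\nabla F(y)\|$ wherever the derivative exists. Thus $(R^2)'\ge2/\Lambda_i$ almost everywhere. Since $R^2$ is nondecreasing, $w_i(c)\le R(c)^2$.

On an ellipsoid in dimension $d\ge2$, the top eigenvector is tangent at some point. This gives the second claim. For the third, if $v\perp\nabla F$ then $v^\top\nabla^2(G\circ F)v=G'(F)\,v^\top\nabla^2Fv$, and the factor $G'$ cancels in (1). $\square$

### A.5 Proof of Lemma 4

Call a step *bad* if $\|g-\nabla F\|>r^2$. A step that is not bad is *ordinary* if $\|H\|\le L$, and a *jump* otherwise. For fixed $r$, a bad step has negligible probability and a jump has probability at most $p^{1-o(1)}$.

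**Ordinary steps descend.** For an ordinary step with $g\ne0$, Lemma 1 gives $\big\|z/r+g/\|g\|\big\|^2\le2Lr/\|g\|$. Near $\partial K$ this implies $x^\top z\le-\gamma r$ for a constant $\gamma>0$. So ordinary steps are never discarded when $r$ is small. By the same lemma,
$$F(x+z)-F(x)\le g^\top z+r^3+\tfrac12Lr^2\le-r\|\nabla F(x)\|+2Lr^2.\tag{5}$$
Outside the cores, the right side is at most $-Lr^2$. Hence at most $N_0=\lceil(\max F-\min F)/(Lr^2)\rceil$ consecutive ordinary steps can start outside the cores.

**A modified width.** Fix $\epsilon'>0$. Let $\chi:\mathbb R\to[0,1]$ be continuous, and let it vanish within $2\delta$ of every critical value and on $[\bar c-2\delta,\infty)$. Put
$$V(x)=\int_{F(x)}^{\bar c}\frac{2\chi(c)}{\Lambda_x(c)}\,dc,$$
with $V=0$ where $F\ge\bar c$. We can choose $\delta$ and $\chi$ so that $|V-W|\le\epsilon'$.

Let $x,x+z\in K$ with $\|z\|\le r$ and $r$ small. If $F(x)\ge\bar c-\delta$, then $V$ vanishes at both points. If $F(x)$ is within $\delta$ of a critical value $c_*$, the two points have the same wells at all levels above $c_*+2\delta$, so $V(x+z)=V(x)$. In particular, $V$ is constant on each core and is unchanged by a step that starts in one.

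In the remaining case, $\|\nabla F(x)\|$ is bounded below independently of $r$. The segment from $x$ to $x+z$ lies in a single family of hypersurfaces $\partial S_i(c)$, so
$$V(x)-V(x+z)=\int_{F(x)}^{F(x+z)}\frac{2\chi(c)}{\Lambda_i(c)}\,dc.\tag{6}$$
Together with (5), this shows that an ordinary step never decreases $V$.

Now consider a jump that increases $F$ in this case. Lemma 1 gives $\nabla F(x)^\top z\le r^3$, and Taylor's formula gives $\nabla F(x)^\top z\ge-Lr^2/2$. So the component of $z$ along $\nabla F(x)$ is $O(r^2)$, and
$$F(x+z)-F(x)\le\tfrac12\Lambda_i(F(x))\,r^2+O(r^3).$$
By (6) and the continuity of $\Lambda_i$, a jump decreases $V$ by at most $(1+\epsilon')r^2$.

**Counting jumps.** The lemma is trivial for $u\le\epsilon$, so assume $u>\epsilon>2\epsilon'$. Suppose that $W(x_t)\le W(x_0)-u$ for some $t\le T$, and that no bad step has occurred. Follow the path from time $0$. Whenever it meets a core, delete the portion up to its last visit to that core by time $t$. At most $n+1$ time intervals remain. In each of them, all steps but the first start outside the cores.

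The deleted portions make no net change to $V$. So the remaining intervals contain at least
$$k=\left\lceil\frac{u-2\epsilon'}{(1+\epsilon')r^2}\right\rceil$$
jumps. Within an interval, consecutive jumps are at most $N_0+1$ steps apart. The times of the first $k$ of these jumps can therefore be chosen in at most $2^k(N_0+1)^kT^{n+1}$ ways. Each choice consists entirely of jumps with probability at most $p^{k(1-o(1))}$.

The numbers $k$ and $N_0$ are bounded independently of $B$. A bad step occurs by time $T$ with probability at most $T$ times a negligible quantity. Taking $\epsilon'$ small proves the lemma. $\square$

### A.6 Proof of Lemma 5

A step $z$ at a noncritical point $x$ is *admissible* if $\|z\|=r$ and $\nabla F(x)^\top z\le0$. An *admissible path* is a sequence of noncritical points of $\{F<\bar c\}$ joined by admissible steps. We first construct short admissible paths, and then show that the algorithm can follow them.

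For a compact set $A$, write $x\xrightarrow{u}A$ if the following holds for every $u'>u$ and every neighborhood $O$ of $A$: there is a neighborhood of $x$ in which, for all small $r$, every point starts an admissible path of at most $u'/r^2$ steps that ends in $O$. Write $A'\xrightarrow{u}A$ if this holds for all $x\in A'$. By compactness these relations compose, and their costs add.

**Sliding.** Let $\gamma$ be a piecewise $C^2$ unit-speed curve from $x$ to $x'$ in $\{F<\bar c\}$. Suppose that it avoids the critical points and that $\nabla F(\gamma)^\top\gamma'\le0$. We claim that $x\xrightarrow{0}\{x'\}$.

It suffices to treat one smooth piece. At $x_k$, project $\gamma'(kr)$ onto the half-space $\{z:\nabla F(x_k)^\top z\le0\}$ and rescale it to length $r$. While $e_k=\|x_k-\gamma(kr)\|$ is small, this step differs from $r\gamma'(kr)$ by $O(re_k)$. Thus
$$e_{k+1}\le(1+Cr)e_k+Cr^2.$$
There are $O(1/r)$ steps, so $e_k=O(e_0+r)$ throughout, which proves the claim. By Lemma 3, we can in particular move between any two points of a regular hypersurface $\partial S_i(c)$ at zero cost.

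**Climbing.** Let $s_i$ be a local minimizer and let $y_0\in\partial S_i(c_0)$ be noncritical. Let $v\perp\nabla F(y_0)$ be a unit vector, and suppose that $0<h<v^\top\nabla^2F(y_0)v$. Let $v(x)$ be the normalized projection of $v$ onto $\nabla F(x)^\perp$. On a small ball around $y_0$, this field is Lipschitz and $v(x)^\top\nabla^2F(x')v(x)\ge h$ for all $x,x'$.

Take the admissible steps
$$z_k=(-1)^kr\,v(x_k).$$
Inside the ball, each step raises $F$ by at least $hr^2/2$, and two consecutive steps have total displacement $O(r^2)$. Raising the level from $c_1$ to $c_2$ thus takes at most $2(c_2-c_1)/(hr^2)+1$ steps, and moves the point by $O(c_2-c_1+r)$. Combining this with sliding and item 3 of Lemma 3, we find an open interval $I\ni c_0$ such that, for all regular $c_1<c_2$ in $I$,
$$\partial S_i(c_1)\xrightarrow{\,2(c_2-c_1)/h\,}\partial S_i(c_2).$$

Fix $\epsilon'>0$. If $c_0$ is regular, choose $(y_0,v)$ attaining $\Lambda_i(c_0)$. Then choose $h$ and shrink $I$ so that $I$ consists of regular levels and $2/h\le2/\Lambda_i+\epsilon'$ on $I$. If $c_0$ is critical, take $y_0$ from item 3 of Lemma 3, and shrink $I$ so that $2|I|/h\le\epsilon'$.

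Now let $F(s_i)<c_1<c_2<\bar c$ be any regular levels. Cover $[c_1,c_2]$ by finitely many of these intervals, and subdivide it at regular levels so that each piece lies in one of them. The total cost is at most $\int_{c_1}^{c_2}2\,dc/\Lambda_i+\epsilon'(c_2-c_1+n)$. Since $\epsilon'$ is arbitrary,
$$\partial S_i(c_1)\xrightarrow{\,w_i(c_2)-w_i(c_1)\,}\partial S_i(c_2).\tag{7}$$

**The whole route.** Choose a regular level $c_2>c$ close to $c$. Let $A$ be the sphere of a small radius $\rho$ around $s_j$. From any point of $A$, slide a short way down the gradient to a regular level $c_1=F(s_j)+O(\rho^2)$. The endpoint lies on some $\partial S_i(c_1)$, and $S_i=S_j$ at all levels above $F(s_j)+L\rho^2$. By (7), we reach $\partial S_j(c_2)$ at cost at most $w_j(c_2)+O(\rho^2)$.

There is no local maximizer, so by the stable manifold theorem the points whose ascent trajectory converges to a critical point form a null set. Pick $y'\in S_j(c_2)$ in the interior of $O$ and outside this null set. Its ascent trajectory reaches $\partial S_j(c_2)$. We slide along that hypersurface, and then down the trajectory to $y'$, at zero cost.

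For suitable $c_2$ and $\rho$, with $\rho^2<\epsilon/4$, we obtain a compact neighborhood $A'$ of $A$ with the following property. For small $r$, every point of $A'$ starts an admissible path into the interior of $O$ with at most $(w_j(c)+\epsilon/2)/r^2$ steps.

**Following the route.** Fix $r$. Consider an admissible step from $x$ to $x+z$, and an open neighborhood $O_1\subset K$ of $x+z$. Choose a unit vector $v$ with $x+rv\in O_1$ and $\nabla F(x)^\top v<0$. Suppose that the iterate is close to $x$, that there is a $\delta$-spike along $v$, and that the gradient error is at most $\delta$. For small $\delta$, item 3 of Lemma 1 puts the step close to $\pm rv$, and item 1 rules out $-rv$. So, uniformly on a neighborhood of $x$, the next iterate lies in $O_1$ with probability at least $p^{1+o(1)}$.

Apply this backward along each path, and take a finite subcover of $A'$. From every point of $A'$, the algorithm reaches $O$ in a bounded number of steps with probability at least $p^{(w_j(c)+\epsilon/2)/r^2+o(1)}$. By (3), it gets from $C_j$ to $A'$ in a bounded number of steps with probability at least $p^{\rho^2/r^2+1+o(1)}$. Multiplying these bounds gives the claim.

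If $y$ is a local minimizer, take $O$ to be a small well around $y$ at a regular level. It has positive distance from the other wells at that level. By (5), ordinary steps from $O$ reach the core of $y$ within $N_0$ steps. These steps are all ordinary with probability tending to one. $\square$

### A.7 Proof of Theorem 6

Write $\langle u\rangle=p^{u/r^2}$. Write $a\lesssim b$ if, for every $\epsilon'>0$, we have $a\le\langle-\epsilon'\rangle b$ for small $r$ and large $B$. Write $a\asymp b$ if $a\lesssim b\lesssim a$. Call the core of a local minimizer a *bottom*. We need two estimates, both uniform in the starting point.

**Return estimate.** Fix $\epsilon'>0$ and let $T_0=\lceil\langle-\epsilon'\rangle\rceil$. For small $r$, the probability that no bottom is visited at times $1,\dots,T_0$ is negligible.

Indeed, ordinary steps lead to some core $C_j$ within $N_0$ steps. Apply Lemma 5 with $c=F(s_j)$ and with $y$ the local minimizer given by item 1 of Lemma 3. From any point, a bottom is then visited within a bounded number of steps with probability at least $\langle\epsilon'/2\rangle$. There is time for a constant multiple of $\langle-\epsilon'\rangle$ attempts, and the estimate follows.

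**Departure estimate.** Let $s_i$ be a local minimizer and $F(s_i)<c<\bar c$. Starting in $C_i$,
$$\mathbb P\big(\text{the iterates leave }S_i(c)\text{ by their next visit to a bottom}\big)\lesssim\langle w_i(c)\rangle.\tag{8}$$
Indeed, the last iterate before the exit has $F\ge c-O(r)$. Hence $W\le W(s_i)-w_i(c)+O(r)$ at that iterate. By the return estimate, we may assume that this happens within $T_0$ steps. Lemma 4 gives (8), because $\epsilon'$ is arbitrary.

**Conclusion.** Let $S=S_i(c)$. For small $r$, the only bottom that meets $S$ is $C_i$. A union bound over the last visit to $C_i$ before the exit gives $\mathbb P(\tau\le T)\lesssim T\langle w_i(c)\rangle$. This proves the lower bound on $\tau$.

From any point of $S$, at most $N_0$ ordinary steps either leave $S$ or reach a core $C_j$ with $s_j\in\bar S$. Then $w_j(c)\le w_i(c)$. This holds because either $F(s_j)=c$, or item 1 of Lemma 3 associates $s_j$ with $s_i$. Apply Lemma 5 to a point of $\partial S_i(c')$, with $c'$ slightly above $c$. It shows that the exit occurs within a bounded number of steps with probability at least $\langle w_i(c)+\epsilon/2\rangle$. Repeated attempts give the upper bound on $\tau$. $\square$

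### A.8 Proof of Theorem 7

For fixed $r$ and $B$, take any sequence $T\to\infty$ along which $\pi_T(O)$ and all $\pi_T(C_i)$ converge. Call the limits $\pi(O)$ and $\pi_i$, where $i$ ranges over the local minimizers. The estimates below do not depend on the sequence or on the starting point.

By the return estimate, each window of $T_0$ steps contains a visit to a bottom with probability at least $1/2$. Hence
$$\max_i\pi_i\asymp1.\tag{9}$$

**Balance between two wells.** Put $q_i=\pi_i\langle W(s_i)\rangle$. We show that all the $q_i$ are comparable. Let $S$ and $S'$ be distinct wells at a level $c<\bar c$ that lie in a common well at every higher level. Let $I$ and $I'$ index their local minimizers. The quantity $W(s_i)-w_i(c)$ is then the same for all $i\in I\cup I'$.

Call a time $t$ a *departure* if $x_t$ is in a bottom indexed by $I$ and the next bottom visited is not. Call it an *arrival* if $x_t$ is in a bottom not indexed by $I$ and the next bottom visited is indexed by $I$. Departures and arrivals alternate, so their numbers before time $T$ differ by at most one. By (8), the limiting expected frequency of departures is $\lesssim\sum_{i\in I}\pi_i\langle w_i(c)\rangle$.

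Let $j\in I'$. By Lemma 5, a visit to $C_j$ is followed within $N$ steps by a visit to a bottom indexed by $I$ with probability $\gtrsim\langle w_j(c)\rangle$. This forces an arrival within those steps, and each arrival is counted at most $N$ times. Since $N$ does not depend on $B$,
$$\pi_j\langle w_j(c)\rangle\lesssim\sum_{i\in I}\pi_i\langle w_i(c)\rangle.$$
By symmetry, $\max_{I'}q_j\asymp\max_Iq_i$.

Now raise $c$ from $\min F$ to $\bar c$. Each local minimizer first appears alone in its well, and the wells join finitely many times. By induction over these joins, $q_i\asymp q_j$ whenever $s_i$ and $s_j$ share a well. At level $\bar c$ they all do. The maximum of $W$ is attained at a local minimizer, so (9) fixes the common value:
$$\pi_i\asymp\langle\max W-W(s_i)\rangle.\tag{10}$$

**Lower bound in (2).** Choose $y\in O$ with $W(y)$ close to $\sup_OW$, and take $s_i$ from item 1 of Lemma 3. Lemma 5 with $c=F(y)$, followed by (10), gives
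$$\pi(O)\gtrsim\pi_i\langle W(s_i)-W(y)\rangle\asymp\langle\max W-W(y)\rangle.$$

**Upper bound in (2).** Except with negligible probability, a given time $t\ge T_0$ is preceded within $T_0$ steps by a visit to a bottom. Sum over the time and place of that visit, and apply Lemma 4. This gives
$$\pi(O)\lesssim\sum_i\pi_i\big\langle\max\{0,\,W(s_i)-\sup\nolimits_OW\}\big\rangle\lesssim\langle\Delta(O)\rangle.$$
This argument applies to any nonempty measurable $O\subset K$.

Finally, $W$ is continuous and, by item 1 of Lemma 3, attains its maximum only at local minimizers. The complement of a neighborhood of those points therefore has $\Delta>0$. Taking $\epsilon<\Delta$ proves the last claim. $\square$

### A.9 Proof of Proposition 3

We use the following standard bound. If $X_1,\dots,X_B$ are independent and centered, with $\mathbb E|X_i|^s\le C$ for some $s>1$, then
$$\mathbb P\Big(\Big|\sum_iX_i\Big|>\delta B\Big)=O(B^{1-s}),\tag{11}$$
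with a constant depending only on $s$, $C$ and $\delta$. See von Bahr & Esseen (1965) for $s\le2$, and Fuk & Nagaev (1971) for $s>2$. Applied entrywise, (11) gives Assumption 1. Letting $s\uparrow1+\kappa$, it also gives Assumption 2.

For Assumption 3, fix a large $M$ and a small $\delta'$, and let $A_i$ be the Hessian of sample $i$. Let $E_i$ be the event that
$$\|A_i\|>MB,\qquad\big\|A_i/\|A_i\|+vv^\top\big\|\le\delta',\qquad\Big\|\sum_{l\ne i}A_l\Big\|\le LB.$$
By independence, $\mathbb P(E_i)\ge cp/B$ for a constant $c>0$, and $\mathbb P(E_i\cap E_l)=O(p^2/B^2)$ for $i\ne l$. Bonferroni's inequality gives $\mathbb P(\bigcup_iE_i)\ge cp-O(p^2)$.

On $E_i$ we have $H=s(-vv^\top+E)$ with $s>M$ and $\|E\|\le\delta'+L/M$. For suitable $M$ and $\delta'$, such a matrix has a $\delta$-spike along $v$. $\square$

### A.10 Proof of Proposition 4

Let $Y$ be the label, $t_j=\omega_j^\top u+b_j$ and $\nu_j=\nabla_xt_j$. The Hessian of one sample is
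$$R+\sum_j(\mathcal N(u)-Y)\,a_j\,\sigma_\alpha''(t_j)\,\nu_j\nu_j^\top,\qquad\sigma_\alpha''(t)=\frac{\alpha}{2(t^2+\alpha)^{3/2}},$$
where $R$ collects the terms without $\sigma_\alpha''$. Let $M=C(1+\|u\|+|Y|)^3$, with $C\ge1$ large. Uniformly in $\alpha\le1$, it bounds the norm of the sample gradient, $\|R\|$, and each $|(\mathcal N(u)-Y)a_j|\,\|\nu_j\|^2$. All moments of $M$ are finite. Since $\|\omega_j\|$ is bounded below, $\mathbb E[M\mathbf 1\{t_j\in I\}]\le C'|I|$ for every interval $I$.

**Assumption 1.** As $\alpha\to0$, $\sigma_\alpha$ converges uniformly to ReLU, and $\sigma_\alpha'$ converges uniformly outside any interval around $0$. So the mean sample gradient converges uniformly to $\nabla F$. Now apply (11).

**Assumption 2.** Let $h=(\alpha/B)^{1/3}=p/B$, and let $Z=B^{-1}\sum_{i,j}M_i\sigma_\alpha''(t_{ij})$, where $i$ runs over the batch. Truncating each term at $1$ and using Markov's inequality,
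$$\mathbb P(Z>1)\le B\sum_j\mathbb E\big[M\min\{1,h^3/|t_j|^3\}\big]=O(Bh)=O(p).$$
By (11), the average of the matrices $R$ is bounded except with negligible probability.

**Assumption 3.** We have $\sqrt\alpha=o(h)$. So for fixed $\theta>0$ and large $B$, the condition $|t_1|\le\theta h$ implies $\sigma_\alpha''(t_1)/B\ge1/(6\theta^3)$.

In case 1, $\nu_1$ equals $(u,1)$ in the coordinates $(\omega_1,b_1)$ and is zero elsewhere. Let $u$ range over the points of $\{t_1=0\}$ that lie on no other hyperplane. The directions $\pm\nu_1/\|\nu_1\|$ are then dense in the unit sphere of the $m$-dimensional space $(\omega_1,b_1)^\perp$. In case 2, write $u=(u',u_m)$. Then $\nu_1=u'$ and $t_1=x^\top u'+u_m$, so every direction occurs on $\{t_1=0\}$.

Fix a unit vector $v$ in the relevant subspace, and $\delta'>0$. The input and the label noise have positive continuous densities. So there are $c,c'>0$, independent of $\theta$, such that for large $B$ one sample satisfies all of the following with probability at least $c'\theta h$:

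- $|t_1|\le\theta h$, and $|t_j|\ge c$ for $j\ne1$;
- $\|\nu_1\|\ge c$, and $\nu_1/\|\nu_1\|$ is within $\delta'$ of $\pm v$;
- $(\mathcal N(u)-Y)a_1\le-c$, and $M\le1/c$.

The constants can be chosen locally uniformly in $(x,v)$, and hence uniformly by compactness. Such a sample contributes to $H$ a negative rank-one matrix of norm at least $c^3/(6\theta^3)$, plus a bounded matrix. The other samples contribute a bounded matrix with probability tending to one. For small $\theta$ and $\delta'$, the sum has a $\delta$-spike along $v$. As in A.9, Bonferroni's inequality shows that this happens for some sample with probability at least a constant times $Bh=p$. $\square$
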